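# The price of length independence in stability certificates for chains of delayed neural modules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chains of delayed neural modules can be certified for every length by one linear matrix inequality on a cell, with Lyapunov–Krasovskii variables that repeat along the chain. Computations suggest that little is lost against module-local variables chosen freely for each length. This paper determines the loss. For open chains it need not vanish with the length, and the ratio of the certified coupling strengths can be arbitrarily large. One scalar removes it. Suppose that the uncoupled modules are certifiable, the bound on the transmission delay is positive, and the connections between modules form a strongly connected graph. Then the coupling strength that module-local variables certify for $N$ modules converges to the supremum over $r>0$ of the strength that the cell inequality certifies when the forward and backward couplings are multiplied by $r$ and $1/r$. The error is $O(1/N)$, and an example with four states per module attains this order. For proportional couplings, the ratio to the limit is exactly $1/\cos(\pi/(N+1))$. Even rings need no rebalancing, and their ratio is at most $1/\cos(\pi/N)$. For fixed $r$ and two states per module, the cell problem reduces without loss from 1298 to at most 142 scalar variables.

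## 1 Introduction

A chain of repeated units is often designed before its length is fixed, so a stability proof is most useful when it holds for any number of units. İşcanlı [1] obtained such a proof for neural modules of two alternating types, with slope-restricted activations and two delays without rate bounds. Each module carries a block of variables of a Lyapunov–Krasovskii functional (LKF), and all modules of one type carry the same block. One linear matrix inequality (LMI) on a cell of two modules then covers all open chains and even rings.

The cell LMI is exact for repeated variables [1, Lemma 4]. A certificate for a single length, however, may give every module different variables. The advantage gained in this way is called the price of uniformity in [1]. For four data sets, it amounts there to between 2% and 7% of the delay scale at 16 modules.

Two questions remain. Does the price always disappear for long chains? If not, does some other problem of fixed size match what can be certified one length at a time? On a ring, the variables can be averaged over the rotations. An open chain has no such symmetry, and its variables may grow at rates that change from place to place.

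This paper shows that the first answer is negative. The second is positive under a connectivity assumption, because variables that repeat up to a geometric factor are then asymptotically optimal. The proof encodes a certificate as a sequence of quadratic forms on the links of the chain. The uncertain transmission delay forces neighbouring forms to have comparable sizes. A long sequence of such forms then yields one that a cell reproduces up to a factor and a small error.

The contribution consists of three results. Each assumes that the uncoupled modules are certifiable.

1. For a positive bound on the transmission delay and strongly connected couplings, the coupling strength certified for $N$ modules converges at the rate $O(1/N)$ to the optimum of a one-parameter family of cell LMIs (Theorem 1). Each member of the family is equivalent to two smaller LMIs (Lemma 1).
2. The price is at most $1/\cos(\pi/N)$ for even rings. After rebalancing, it equals $1/\cos(\pi/(N+1))$ for open chains with proportional couplings (Theorem 2).
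3. Neither the parameter nor the connectivity assumption can be omitted. For four states per module, the rate $1/N$ cannot be improved (Theorem 3).

All comparisons are between module-local stability certificates. Unrestricted variables, $L_2$ gains and the true stability boundary are not addressed.

Earlier work is discussed in Section 2 and the certificates are defined in Section 3. Section 4 states the general results, Section 5 gives examples and numerical values, and Section 6 closes the paper. The longer proofs are collected in the Appendix.

## 2 Related work

### 2.1 Networks of identical subsystems

LMIs of the size of one subsystem give sufficient conditions for infinite and periodic arrays [2]. They carry over to finite arrays with a reflection symmetry [3]. Couplings of Kronecker form can be decomposed into modes [4, 5], and this standard step is part of the proof of Theorem 2. For delayed networks, vector Lyapunov–Razumikhin certificates can be reused across structurally equivalent nodes [6]. The closest work is [1], whose model and functional are used here. Its exactness result fixes the variables before the length is chosen, whereas Theorem 1 lets them depend on both the length and the position.

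### 2.2 Supply rates on links

Dissipative subsystems yield an additive storage function when their supply rates cancel on the links [7]. Jokić and Nakić [8] prove a converse for acyclic linear networks. The link forms of Section 4.1 apply this idea to the LKF. The converse provides a separate supply rate for each link and does not relate different links to each other.

### 2.3 Exponential weights

Exponential rescaling describes the limiting spectra of banded Toeplitz matrices [9] and separates convective from absolute instability [10]. The rebalancing below is the same transformation. In spectral problems the weight may have to depend on the spectral parameter, and a system can have a stable absolute spectrum although no single weight stabilizes it [11]. Under the assumptions of Theorem 1, a single weight suffices for module-local certificates.

### 2.4 Convex processes

A convex cone of pairs of vectors defines a set-valued dynamical system, as in the von Neumann–Gale model [12]. Eigenvectors of such processes are classical [13], and Leizarowitz [14] studies them by separating a one-parameter family of convex sets. Lemma 4 uses a similar family to obtain an approximate eigenvector, with an error bound, from a finite trajectory.

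## 3 Problem formulation

*Notation:* A quadratic form $Y$ on a Euclidean space is identified with its matrix in an orthonormal basis, and $|Y|$ is the Frobenius norm. The unit vectors are $e_\alpha$, and $\operatorname{ran}F$ is the range of $F$. A set is semialgebraic if it is a finite Boolean combination of sets given by polynomial inequalities.

### 3.1 Chains of delayed neural modules

Each module has $d$ states. Module $i$ has the type $t(i)=1$ for odd $i$ and $t(i)=2$ for even $i$. Let $y_0$ be the current state of a module, let $y_1,y_2$ be its states delayed by $\tau_1,\tau_2$, and let $g_j=g(y_j)$. A module of type $t$ with input $u$ obeys
$$\dot y_0=f:=-D_ty_0+A_tg_0+B_{1,t}g_1+u,$$
where $D_t\succ0$ is diagonal, and it emits $v=g_2$. The modules are coupled with the strength $\kappa\ge0$ by
$$u_i=\kappa\,(F_fv_{i+1}+F_bv_{i-1}).\tag{1}$$
An open chain has $v_0=v_{N+1}=0$. On a ring, $N\ge4$ is even and indices are taken modulo $N$. Two assumptions hold throughout.

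*(H1)* The activations act entrywise, vanish at zero and have slopes in $[\ell^-,\ell^+]$, where $\ell^-<\ell^+$.

*(H2)* The initial histories and the delays are continuous, and $0\le\tau_k\le\bar\tau_k$.

### 3.2 Module-local certificates

The variables $x$ of one module are:

- symmetric $d\times d$ matrices $P$, $S_k\succeq0$ and $R_k\succeq0$, and $2d\times2d$ matrices $X_k$, for $k=1,2$;
- diagonal matrices $\Pi\succeq0$, $T_j\succeq0$ for $0\le j\le2$, and $T_{jl}\succeq0$ for $0\le j<l\le2$.

They must satisfy
$$P+\ell^-\Pi\succ0,\qquad \mathcal R_k=\begin{bmatrix}\hat R_k&X_k\\X_k^\top&\hat R_k\end{bmatrix}\succeq0,\qquad \hat R_k=\operatorname{diag}(R_k,3R_k).$$
These conditions define a semialgebraic convex cone $\mathcal X$. Let
$$\xi=(y_0,y_1,y_2,\bar y_1,\bar y_2,g_0,g_1,g_2,\nu_1,\nu_2,\omega_1,\omega_2)\in\mathbb R^{12d}$$
be a free vector, and let $v$ denote its block $g_2$. Put $\mathcal S(y,g;T)=(g-\ell^-y)^\top T(\ell^+y-g)$ and
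$$\chi_k=(y_0-y_k,\ y_0+y_k-2\nu_k,\ y_k-\bar y_k,\ y_k+\bar y_k-2\omega_k).$$
In the bound of [1] on the derivative of the LKF, one module contributes
$$\begin{aligned}q_t(x;\xi,u)={}&2(Py_0+\Pi g_0)^\top f+f^\top(\bar\tau_1^2R_1+\bar\tau_2^2R_2)f\\&+\sum_k\bigl(y_0^\top S_ky_0-\bar y_k^\top S_k\bar y_k-\chi_k^\top\mathcal R_k\chi_k\bigr)\\&+\sum_j\mathcal S(y_j,g_j;T_j)+\sum_{j<l}\mathcal S(y_j-y_l,g_j-g_l;T_{jl}).\end{aligned}\tag{2}$$
This is a quadratic form in $(\xi,u)$ that is linear in $x$. It satisfies $q_t(x;0,u)\ge0$ and is therefore convex in $u$.

A *certificate* of a chain or ring consists of $x_1,\dots,x_N\in\mathcal X$ such that, with the inputs (1),
$$\sum_{i=1}^Nq_{t(i)}(x_i;\xi_i,u_i)<0\quad\text{for all }(\xi_1,\dots,\xi_N)\ne0.\tag{3}$$
These are the block-central certificates of [1]. By [1, Theorem 1], they imply global asymptotic stability of the origin under (H1) and (H2).

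For $r>0$, an *$r$-certificate* consists of $x_1,x_2\in\mathcal X$ and $\epsilon>0$ such that
$$\sum_{i\in\mathbb Z}r^{-2i}\bigl[q_{t(i)}(x_{t(i)};\xi_i,u_i)+\epsilon|\xi_i|^2\bigr]\le0\tag{4}$$
for all finitely supported sequences $(\xi_i)$.

Let $\kappa_N$ and $\kappa_N^{\rm ring}$ be the suprema of the strengths at which the open chain and the ring have a certificate. Let $\kappa^\star(r)$ be the supremum for $r$-certificates, and put
$$\kappa^\infty=\sup_{r>0}\kappa^\star(r).$$
Three facts follow from the definitions.

*(F1)* Since $q_t(x;0,u)\ge0$, a certificate of an open chain restricts to each consecutive part, and so does (4). An $r$-certificate thus covers all open chains, starting with either type, and $\kappa^\infty\le\kappa_{N+1}\le\kappa_N$.

*(F2)* Changing the sign of $\xi_i$ for even $i$ replaces $\kappa$ by $-\kappa$. By convexity, (3) and (4) remain valid when $\kappa$ is decreased.

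*(F3)* The substitution $\xi_i\mapsto r^i\xi_i$ replaces $(F_f,F_b)$ by $(rF_f,F_b/r)$. This rebalancing preserves $\kappa_N$ and turns $r$-certificates into $1$-certificates.

A $1$-certificate is the same as a pair of repeated variables that certifies all open chains with a common margin. By [1, Theorem 2(a) and Lemma 4], such a pair exists exactly when the cell LMI of [1] is feasible, the margin being a matter of scaling. Hence $\kappa^\star(1)$ is the strength certified in [1], and $\kappa^\star(r)$ is that strength for the rebalanced couplings.

Two further assumptions are used where stated.

*(H3)* For each type $t$, there is $x_t^0\in\mathcal X$ for which $q_t(x_t^0;\cdot,0)$ is negative definite.

*(H4)* $\bar\tau_2>0$, and the following directed graph on $\mathbb Z\times\{1,\dots,d\}$ is strongly connected. It has an edge from $(i,\alpha)$ to $(i-1,\alpha')$ if $(F_f)_{\alpha'\alpha}\ne0$, and to $(i+1,\alpha')$ if $(F_b)_{\alpha'\alpha}\ne0$.

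By (F1), no chain with $N\ge2$ has a certificate unless (H3) holds. After scaling, (H3) gives
$$q_t(x_t^0;\xi,u)\le-|\xi|^2+C_0|u|^2\tag{5}$$
with some $C_0>0$, so $\kappa^\star(1)>0$. The graph in (H4) is strongly connected whenever $F_f$ and $F_b$ have no zero entries, as for the reference data of [1].

We seek (a) the limit of $\kappa_N$, (b) the rate at which it is approached and (c) its relation to $\kappa^\star(1)$.

## 4 Methodology

### 4.1 Link forms

The link between the modules $i$ and $i+1$ carries the pair $(F_bv_i,F_fv_{i+1})$, which lies in $\mathcal E=\operatorname{ran}F_b\times\operatorname{ran}F_f$. A pair $(Y,Y')$ of quadratic forms on $\mathcal E$ is a *step of type $t$* at the strength $\kappa$ if some $x\in\mathcal X$ satisfies
$$q_t\bigl(x;\xi,\kappa(a+b)\bigr)\le Y'(F_bv,b)-Y(a,F_fv)\tag{6}$$
for all $\xi$ and all $(a,b)\in\mathcal E$. The step is *strict* if (6) is strict for $(\xi,a,b)\ne0$.

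**Lemma 1.** *An $r$-certificate exists if and only if there are forms $Y_0,Y_1$ such that $(Y_0,Y_1)$ is a strict step of type 1 and $(Y_1,r^{-4}Y_0)$ is a strict step of type 2.*

For fixed $r$ and $\kappa$, these are two LMIs of order at most $14d$, besides the local conditions that define $\mathcal X$.

### 4.2 Comparison of neighbouring links

If $q_t(x;\cdot,0)$ is negative definite, maximizing over all blocks of $\xi$ other than $v$ gives a quadratic form
$$\sigma(v,u)=\max_{\xi:\,g_2=v}q_t(x;\xi,u)=-v^\top Hv+2v^\top Mu+u^\top Gu\tag{7}$$
with $H\succ0$ and $G\succeq0$. The next lemma shows that a module cannot put weight on its output without paying for its input.

**Lemma 2.** *Let $q_t(x;\cdot,0)$ be negative definite, and let $\mu=\bar\tau_2(\ell^+-\ell^-)/4$. Then $\sigma(\pm\mu u_\alpha e_\alpha,u)\ge0$ for all $u$ and $\alpha$, that is,*
$$u^\top Gu\ge\mu^2H_{\alpha\alpha}u_\alpha^2+2\mu\,|u_\alpha(Mu)_\alpha|.\tag{8}$$

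For a form $Y$ on $\mathcal E$, put $Y^\circ(a,b)=Y(0,b)-Y(a,0)$ and $m(Y)=\operatorname{tr}Y^\circ$. The functional $m$ is linear, $|m(Y)|\le\sqrt{2d}\,|Y|$, and
$$Y(a,\theta b)-Y(\theta a,b)=-(1-\theta^2)\,Y^\circ(a,b).\tag{9}$$
For $c>0$, let $\mathcal K_c$ consist of the forms $Y\ne0$ with $Y^\circ\succeq c|Y|I$. It is a semialgebraic convex cone on which $m(Y)\ge c|Y|$.

**Lemma 3.** *Let (H4) hold and let $\kappa_0>0$. There are $c\in(0,1)$, $n_0\in\mathbb N$ and $\bar\kappa<\infty$ with the following property. If an open chain of $N\ge2n_0$ modules has a certificate at $\kappa\ge\kappa_0$, then $\kappa\le\bar\kappa$, and there are forms $Y_i\in\mathcal K_c$, $n_0\le i\le N-n_0$, such that within this range*

1. *$(Y_{i-1},Y_i)$ is a step of type $t(i)$;*
2. *$m(Y_j)\ge c\,m(Y_i)$ for $|i-j|\le2$.*

The constants do not depend on $N$ or on the margin of the certificate.

### 4.3 Approximate eigenvectors

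**Lemma 4.** *Let $\mathcal B_\kappa$, $\kappa\ge0$, be compact convex sets of pairs $(Z,Z')\in\mathbb R^n\times\mathbb R^n$ with $|Z|,|Z'|\le1$. Suppose that $\{(\kappa,Z,Z'):(Z,Z')\in\mathcal B_\kappa\}$ is semialgebraic. Then there is a constant $V$, independent of $\kappa$, with the following property. If $K\ge3$ and each pair $(Z_j,Z_{j+1})$ of a sequence $Z_0,\dots,Z_K$ is a positive multiple of a point of $\mathcal B_\kappa$, then*
$$|(1-p)Z'-pZ|\le\frac{V}{K-2}$$
*for some $p\in[0,1]$ and some $(Z,Z')\in\mathcal B_\kappa$.*

Applied to the forms of Lemma 3, this gives a form that one cell reproduces up to a factor and an error $O(1/N)$. By (9), a relative decrease of $\kappa$ of the same order absorbs the error.

### 4.4 Limit of the per-length certificates

**Theorem 1.** *Let (H3) and (H4) hold. Then $0<\kappa^\infty<\infty$, and there is a constant $C$, depending only on the data, such that*
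$$\Bigl(1-\frac CN\Bigr)\kappa_N\le\kappa^\infty\le\kappa_N\qquad\text{for all }N>C.\tag{10}$$
*The first inequality also holds with $\kappa^\star(r_N)$ in place of $\kappa^\infty$, for some multiple $r_N\in[1/C,C]$ of $1/N$.*

In particular, if every open chain has its own certificate at $\kappa$, then at each smaller strength one cell LMI covers them all. A certificate for a single length $N>C$ already implies stability of every open chain at all strengths below $(1-C/N)\kappa$. The proof does not give an explicit value of $C$.

The price is measured in [1] by the delay scale $s$ in $\bar\tau=s\bar\tau^0$. Let $s_N(\kappa)$ be the supremum of the scales at which the open chain has a certificate. Let $s^\infty(\kappa)$ be the supremum of those at which an $r$-certificate exists for some $r$. An empty supremum is zero.

**Corollary 1.** *Let $\bar\tau_2^0>0$, and let the graph in (H4) be strongly connected. Then $s_N(\kappa)\to s^\infty(\kappa)$ for all but finitely many $\kappa>0$.*

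*Proof.* By (F1), $s_N(\kappa)$ decreases to a limit that is at least $s^\infty(\kappa)$. Let $s>0$ lie below this limit. Since (2) is nondecreasing in $s$, every chain has a certificate at $(\kappa,s)$, and (H3) holds there. Theorem 1 and (F2) give $s\le s^\infty(\kappa')$ for all $\kappa'<\kappa$. The claim thus holds wherever $s^\infty$ is continuous as a map into $[0,\infty]$. This map is semialgebraic and has finitely many discontinuities [15]. ∎

**Remark 1.** The proof of Theorem 1 uses few properties of the criterion. The cone $\mathcal X$ must be convex and semialgebraic. The quadratic form $q_t$ must be linear in $x$ and satisfy $q_t(x;0,u)\ge0$, with $v$ a block of $\xi$. Finally, (8) must hold with some fixed $\mu>0$. The theorem carries over to every module-local criterion with these properties.

**Remark 2.** For $r\ne1$, the weights in (4) vary exponentially along the chain. Such a certificate proves stability of each open chain. It does not cover rings, and it does not give a length-independent bound on the transients in the unweighted norm.

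### 4.5 Explicit prices

**Theorem 2.** *Let (H3) hold.*

*(a) For every even $N\ge4$,*
$$\kappa^\star(1)\le\kappa_N^{\rm ring}\le\frac{\kappa^\star(1)}{\cos(\pi/N)}.$$

*(b) If $F_b=\beta F_f$ with a real $\beta\ne0$, then $\kappa^\infty=\kappa^\star(\sqrt{|\beta|})$ and, for every $N\ge2$,*
$$\kappa_N=\frac{\kappa^\infty}{\cos(\pi/(N+1))}.$$

Neither factor depends on the type data, the sector or the delay bounds. Part (b) includes the pattern $(\hat G,-\hat G)$ of [1]. For that pattern the original cell LMI is asymptotically optimal, and it certifies exactly half the strength certified for two modules.

## 5 Examples and numerical values

### 5.1 Sharpness

**Theorem 3.** *Fix any sector and any delay bounds with $\bar\tau_2>0$.*

*(a) For every $L>0$, there are data with $d=2$ and $(F_f,F_b)=(\hat G,-\hat G^\top)$ that satisfy (H3) and (H4) and have $\kappa^\infty\ge L\,\kappa^\star(1)$.*

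*(b) There are data with $d=4$ that satisfy (H3) and (H4) and have $\kappa_N\ge2^{1/(N-1)}\kappa^\infty$ for all $N\ge2$.*

*(c) There are data that satisfy (H3), but not the connectivity in (H4), and have $\kappa^\infty<\infty$ and $\kappa_N=\infty$ for all $N$.*

Part (a) uses the skew-symmetric pattern of [1]. Couplings of equal size in the two directions therefore do not imply that $r=1$ is optimal. In the example, the modules themselves amplify signals in one direction, which destabilizes rings long before open chains. Since $2^{1/(N-1)}\ge1+\ln2/(N-1)$, part (b) shows that the order in (10) is attained.

### 5.2 Price of uniformity and problem size

Table 1 evaluates the formulas of Theorem 2. No semidefinite programs were solved for this paper. The last row quotes [1] and concerns the delay scale for nonproportional couplings. Theorem 2 does not cover it, although it decays in a similar way.

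*Table 1. Price of uniformity. Upper bounds are rounded up.*

| $N$ | 2 | 4 | 8 | 16 |
|---|---|---|---|---|
| $\kappa_N/\kappa^\infty$, proportional couplings | 2 | 1.236 | 1.064 | 1.017 |
| Upper bound on $\kappa_N^{\rm ring}/\kappa^\star(1)$ | – | 1.415 | 1.083 | 1.020 |
| Ratio of delay scales in [1] at $\kappa=1$ | 2.27 | 1.31 | 1.07 | 1.02 |

For $d=2$, each type has 61 scalar variables. The cell LMI of [1] has order 96 and adds a symmetric $48\times48$ matrix, for a total of 1298 variables. Lemma 1 replaces it by two LMIs of order at most 28 and two forms with at most 10 coefficients each, for a total of at most 142.

## 6 Conclusion

Repeated variables are asymptotically optimal among module-local certificates of rings, but on open chains they can lose an arbitrarily large factor. For certifiable modules, a positive transmission delay bound and strongly connected couplings, one geometric factor removes this loss in the limit. The remaining advantage of certifying a single length is $O(1/N)$, and this order occurs for four states per module. For proportional couplings the advantage is known exactly and has the order $1/N^2$. The sharp order for general couplings of two-state modules is left open.

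## Appendix A. Proofs

**Proof of Lemma 1.** Strict steps satisfy (6) with an additional margin $\epsilon|\xi|^2$. Multiply the two inequalities by $r^{-4j}$ and apply them to the modules $2j+1$ and $2j+2$, with $a=F_bv_{i-1}$ and $b=F_fv_{i+1}$ for module $i$. In the sum over $j\in\mathbb Z$, the link forms cancel. Since $r^{-4j}=r^{-2i}r^{2t}$ for $i=2j+t$, the result is an $r$-certificate.

Conversely, let (4) hold, and put
$$\hat q_i(\xi,a,b)=r^{-2i}\bigl[q_{t(i)}(x_{t(i)};\xi,\kappa(a+b))+\epsilon'(|\xi|^2+|a|^2+|b|^2)\bigr].$$
For small $\epsilon'>0$, we have $\sum_i\hat q_i(\xi_i,F_bv_{i-1},F_fv_{i+1})\le0$ on finitely supported sequences. Let $Y_i(a,b)$ be the supremum of the terms with index at most $i$, over such sequences with $F_bv_i=a$ and $F_fv_{i+1}=b$.

The supremum is finite. Indeed, we may fix $\xi_{i+1}$ and set all later vectors to zero, and the terms with index above $i$ then depend only on $a$ and $\xi_{i+1}$. For supports in a bounded window, the supremum is a quadratic form in $(a,b)$. As a pointwise limit of such forms, $Y_i$ is a quadratic form.

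Shifting by two modules gives $Y_{i+2}=r^{-4}Y_i$. Appending module $i$ gives
$$Y_{i-1}(a,F_fv)+\hat q_i(\xi,a,b)\le Y_i(F_bv,b).$$
For $i=1,2$, these are the required strict steps. ∎

**Proof of Lemma 2.** Let $\Delta$ be diagonal with entries in $[\ell^-,\ell^+]$. Choose
$$y_2=\pm\bar\tau_2u/2,\qquad \nu_2=\omega_2=y_2/2,\qquad g_2=\Delta y_2,$$
and set all other blocks of $\xi$ to zero. Then $f=u$, $\chi_1=0$ and $\chi_2=(-y_2,0,y_2,0)$. From $\mathcal R_2\succeq0$ follows $\mathcal R_2\preceq2\operatorname{diag}(\hat R_2,\hat R_2)$, so
$$\chi_2^\top\mathcal R_2\chi_2\le4y_2^\top R_2y_2=\bar\tau_2^2u^\top R_2u.$$
The sector terms are nonnegative. Hence $q_t(x;\xi,u)\ge0$, and $\sigma(\pm\bar\tau_2\Delta u/2,u)\ge0$.

Since $\sigma$ is concave in $v$, it is also nonnegative at the midpoint $v=\bar\tau_2(\Delta-\Delta')u/4$ for any two such matrices. The choice $\Delta-\Delta'=\pm(\ell^+-\ell^-)e_\alpha e_\alpha^\top$ proves the claim. ∎

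**Proof of Lemma 3.** By (F1), each module has a form $\sigma_j$ as in (7), with matrices $H_j,M_j,G_j$. Maximizing (3) gives $\sum_j\sigma_j(v_j,u_j)\le0$. If only $v_j=v$ is nonzero and $2\le j\le N-1$, this reads
$$v^\top H_jv\ge\kappa^2(F_fv)^\top G_{j-1}F_fv+\kappa^2(F_bv)^\top G_{j+1}F_bv.\tag{11}$$
Let $h_{j\alpha}=(H_j)_{\alpha\alpha}>0$, and let $\varphi$ be the smallest modulus of a nonzero entry of $F_f$ or $F_b$. By (8) and (11) with $v=e_\alpha$, every edge from $(j,\alpha)$ to $(j',\alpha')$ with $2\le j\le N-1$ satisfies
$$h_{j\alpha}\ge(\kappa\mu\varphi)^2h_{j'\alpha'}.\tag{12}$$

The graph in (H4) is shift invariant and strongly connected. Hence there is an $L$ such that any two vertices, equal or not, whose module indices differ by at most two are joined by a directed path with between $1$ and $L$ edges. Put $n_0=L+3$, fix $i$ with $n_0\le i\le N-n_0$, and write $h=h_{i1}$.

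A closed path through $(i,1)$ and (12) give $\kappa\le\bar\kappa:=1/(\mu\varphi)$. Below, $\lesssim$ and $\asymp$ involve positive constants that depend only on the data and $\kappa_0$. Paths to and from $(i,1)$ give $h_{j\alpha}\asymp h$ for $|j-i|\le2$ and all $\alpha$. Since $H_j\succ0$, also $|H_j|\lesssim h$ for these $j$.

Let $j\in\{i,i+1\}$ and $\mathcal U=\operatorname{ran}F_f+\operatorname{ran}F_b$. By (8), $u^\top G_ju\gtrsim h|u|^2$ for all $u$. Inequality (11) at $j+1$ and $j-1$ bounds $G_j$ from above on the two ranges. Since $G_j\succeq0$, it follows that $u^\top G_ju\lesssim h|u|^2$ on $\mathcal U$.

Every vertex has an incoming edge, so for each $\alpha$ there is a fixed $w\in\mathcal U$ with $w_\alpha=2$. For $u\in\mathcal U$ with $|u|\le1$, applying (8) to $w$ and to $w+u$ gives $|(M_ju)_\alpha|\lesssim h$. Altogether,
$$|\sigma_j(v,u)|\lesssim h(|v|^2+|u|^2)\quad(u\in\mathcal U),\qquad \sigma_j(0,u)\gtrsim h|u|^2.\tag{13}$$

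Let $Y_i(a,b)$ be the maximum of the first $i$ terms of (3), subject to $F_bv_i=a$ and $F_fv_{i+1}=b$. By (F1), their sum is strictly concave in $(\xi_1,\dots,\xi_i)$, so $Y_i$ is a quadratic form on $\mathcal E$. Appending module $i$ shows that $(Y_{i-1},Y_i)$ is a step of type $t(i)$.

For $a=F_bv$ and $b=F_fv'$, we have
$$\sigma_i(v,\kappa b)\le Y_i(a,b)\le-\sigma_{i+1}(v',\kappa a).\tag{14}$$
The first inequality follows by taking $\xi_j=0$ for $j<i$. The second follows from (3) with $\xi_j=0$ for $j>i+1$. Both use $q_t(x;0,u)\ge0$.

Choosing $v,v'$ of least norm in (14) and using (13) gives $|Y_i|\lesssim h$. The choices $v=0$ and $v'=0$ give $Y_i(0,b)\gtrsim h|b|^2$ and $-Y_i(a,0)\gtrsim h|a|^2$. Thus $Y_i\in\mathcal K_c$ for a small constant $c$, and $m(Y_i)\asymp h_{i1}$. The second assertion follows after decreasing $c$. ∎

**Proof of Lemma 4.** We use two standard facts [15, Chapters 2 and 3]. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. The fibres of a semialgebraic set under a coordinate projection have a uniformly bounded number of connected components.

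For $p\in[0,1]$, let $e(p)$ be the point of least norm of the compact convex set $\{(1-p)Z'-pZ:(Z,Z')\in\mathcal B_\kappa\}$. This point is unique, so it is continuous in $p$ by compactness. Let $\delta=\min_p|e(p)|$. We must bound $\delta$ and may assume $\delta>0$.

Put $\lambda(p)=e(p)/|e(p)|$ and $\phi_j(p)=\lambda(p)^\top Z_j$. Write $(Z_j,Z_{j+1})\in c_j\mathcal B_\kappa$ with $c_j>0$, so that $|Z_{j+1}|\le c_j$. The least-norm property gives
$$(1-p)\phi_{j+1}(p)-p\,\phi_j(p)\ge\delta c_j,\qquad 0\le j\le K-1.\tag{15}$$
The cases $p=0$ and $p=1$ show that $\phi_j(0)>0>\phi_j(1)$ for $1\le j\le K-1$. Let $p_j\in(0,1)$ be the first zero of $\phi_j$.

Let $1\le j\le K-2$. On $[0,p_j]$ we have $\phi_j\ge0$, and (15) gives $\phi_{j+1}\ge\delta c_j$ there. Hence $p_{j+1}>p_j$, and
$$\delta c_j\le\phi_{j+1}(p_j)-\phi_{j+1}(p_{j+1})\le c_j\,|\lambda(p_j)-\lambda(p_{j+1})|.$$
Dividing by $c_j$ and summing gives
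$$(K-2)\,\delta\le\sum_{k=1}^n\sum_{j=1}^{K-2}|\lambda_k(p_j)-\lambda_k(p_{j+1})|.\tag{16}$$

The map $\lambda$ is semialgebraic in $(\kappa,p)$ on its domain. The level sets $\{p:\lambda_k(p)=\gamma\}$ therefore have at most $n_1$ components, with $n_1$ independent of $\kappa$, $k$ and $\gamma$.

Suppose that $\gamma$ is none of the values $\lambda_k(p_j)$. Each $j$ for which $\gamma$ lies between $\lambda_k(p_j)$ and $\lambda_k(p_{j+1})$ yields a separate component inside $(p_j,p_{j+1})$. There are thus at most $n_1$ such $j$. Integrating their number over $\gamma\in[-1,1]$ bounds each inner sum in (16) by $2n_1$. Hence $V=2nn_1$ suffices. ∎

**Proof of Theorem 1.** By (5) and (F1), $0<\kappa^\star(1)\le\kappa^\infty\le\kappa_N$. Fix $0<\kappa_0<\kappa^\star(1)$, and take $c$, $n_0$ and $\bar\kappa$ from Lemma 3. Then $\kappa_N\le\bar\kappa$ for $N\ge2n_0$, so $\kappa^\infty$ is finite.

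Let $\mathcal B_\kappa^0$ consist of the pairs $(Y,Y')\in\mathcal K_c\times\mathcal K_c$ such that

- $m(Y)+m(Y')=c$ and $c\le m(Y')/m(Y)\le1/c$;
- for some $\tilde Y\in\mathcal K_c$, the pairs $(Y,\tilde Y)$ and $(\tilde Y,Y')$ are steps of the types 1 and 2 at the strength $\kappa$.

This set is convex, because (6) is linear in $(x,Y,Y')$. Its members satisfy $|Y|,|Y'|\le1$. Its closure $\mathcal B_\kappa$ is given by a first-order formula with polynomial inequalities in $\kappa$ and the other variables. Lemma 4 therefore applies.

Let $N$ be large, and let the open chain have a certificate at $\kappa\ge\kappa_0$. The constants $C_1,C_2$ below do not depend on $N$ or $\kappa$. The forms $Y_i$ of Lemma 3 with even $i$ constitute a sequence as in Lemma 4, with $K\ge N/2-n_0-2$. We approximate the point given by Lemma 4 by a point of $\mathcal B^0_\kappa$. This yields $(Y,Y')\in\mathcal B_\kappa^0$ and $p\in[0,1]$ with
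$$|(1-p)Y'-pY|\le C_1/N.$$
Applying $m$ gives $|m(Y')-pc|\le\sqrt{2d}\,C_1/N$. Since $m(Y')/c$ lies in $[c/(1+c),1/(1+c)]$, we have $p\in[c/4,1-c/4]$ for large $N$. Moreover, $|Y'|\ge m(Y')/\sqrt{2d}$ is bounded below.

Let $r$ be a multiple of $1/N$ nearest to $((1-p)/p)^{1/4}$. Then $r$ lies in a fixed compact subinterval of $(0,\infty)$, and
$$|Y'-r^{-4}Y|\le C_2|Y'|/N.\tag{17}$$
Put $\theta=1-2C_2/(cN)$, which lies in $(0,1)$ for large $N$. Then $(1-\theta^2)c\ge2C_2/N$.

Let $x_1,x_2$ be the variables of the two steps from $Y$ through $\tilde Y$ to $Y'$. Give module $i=2j+t$ the variables $r^{-4j}x_t$, and couple the modules with the strength $\theta\kappa$. Apply (6), multiplied by $r^{-4j}$, to module $i$ with $a=\theta F_bv_{i-1}$ and $b=\theta F_fv_{i+1}$. Sum over $i\in\mathbb Z$ and collect the terms of each link.

Let $(a,b)=(F_bv_i,F_fv_{i+1})$ now denote the signal on the link after module $i$. By (9), the link with $i=2j+1$ contributes $r^{-4j}$ times
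$$\tilde Y(a,\theta b)-\tilde Y(\theta a,b)\le-(1-\theta^2)c|\tilde Y|(|a|^2+|b|^2).$$
By (9) and (17), the link with $i=2j+2$ contributes $r^{-4j}$ times
$$\begin{aligned}Y'(a,\theta b)-r^{-4}Y(\theta a,b)&=-(1-\theta^2)Y'^{\circ}(a,b)+(Y'-r^{-4}Y)(\theta a,b)\\&\le-\frac{C_2}{N}|Y'|(|a|^2+|b|^2).\end{aligned}$$
Both bounds are negative definite, and $u_i$ is a linear function of the signals on the two adjacent links. The sum of the module forms is therefore at most $-\epsilon\sum_ir^{-2i}|u_i|^2$ for some $\epsilon>0$.

Add $(\epsilon/C_0)r^{-2i}x^0_{t(i)}$ to the variables of module $i$. By (5), the variables $r^{2t}x_t+(\epsilon/C_0)x_t^0$, $t=1,2$, form an $r$-certificate at $\theta\kappa$. Hence $\kappa^\star(r)\ge\theta\kappa$.

For fixed $N$, only finitely many values of $r$ can occur. Letting $\kappa$ increase to $\kappa_N$ and choosing $C$ large enough proves the theorem. ∎

**Proof of Theorem 2.** Extend $q_t$ to a Hermitian form. For $\zeta\in\mathbb C$, put $F_\zeta=\zeta F_f+\bar\zeta F_b$ and
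$$\Psi_\zeta(\xi_1,\xi_2)=q_1(x_1;\xi_1,F_\zeta v_2)+q_2(x_2;\xi_2,F_\zeta v_1).$$
This is convex in $\zeta$. For fixed variables, the set of $\zeta$ with $\Psi_\zeta\prec0$ is thus convex. It is symmetric about zero, as the substitution $\xi_2\mapsto-\xi_2$ shows.

For a finitely supported sequence, let $\hat\xi_t(z)=\sum_{t(i)=t}z^{-i}\xi_i$. By Parseval's identity, $\sum_iq_{t(i)}(x_{t(i)};\xi_i,u_i)$ is the mean of $\Psi_{\kappa z}(\hat\xi_1(z),\hat\xi_2(z))$ over $|z|=1$. If $\Psi_\zeta\prec0$ on the circle $|\zeta|=\kappa$, compactness therefore gives a $1$-certificate at $\kappa$.

(a) Summing the strict steps of Lemma 1 with $r=1$ around the ring proves the first inequality.

For the second, take a ring certificate at $\kappa$. For $z^N=1$, evaluate (3) with the vector $z^i\xi_{t(i)}$ at module $i$. This gives $\Psi_{\kappa z}\prec0$ for the variables $\sum_{t(i)=t}x_i$, $t=1,2$, which do not depend on $z$. The convex hull of the points $\kappa z$ contains the circle of radius $\kappa\cos(\pi/N)$. Hence $\kappa^\star(1)\ge\kappa\cos(\pi/N)$.

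(b) By (F3) with $r=\sqrt{|\beta|}$, we may assume $F_b=\pm F_f$. Let $z=1$ for the upper sign and $z=\mathrm i$ for the lower sign. Then $F_\zeta$ depends only on the orthogonal projection of $\zeta$ onto $z\mathbb R$, and $F_{\lambda z}=2\lambda zF_f$ for real $\lambda$.

Let $\lambda^*$ be the supremum of the $\lambda\ge0$ with $\Psi_{\lambda z}\prec0$ for some variables. By convexity and symmetry, such variables work on the whole circle $|\zeta|=\lambda$. Hence $\kappa^\star(1)\ge\lambda^*$.

The substitution $\xi_i\mapsto z^i\xi_i$ turns the inputs in (3) into $\kappa zF_f(v_{i+1}+v_{i-1})$. Put $\gamma=\cos(\pi/(N+1))$ and $\psi_i=\sin(\pi i/(N+1))$, so that $\psi_{i+1}+\psi_{i-1}=2\gamma\psi_i$ and $\psi_0=\psi_{N+1}=0$. Evaluate a certificate with the vector $\psi_i\xi_{t(i)}$ at module $i$. This gives $\Psi_{\kappa\gamma z}\prec0$ for the variables $\sum_{t(i)=t}\psi_i^2x_i$. Hence $\gamma\kappa_N\le\lambda^*$.

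Conversely, let $\kappa\gamma<\lambda^*$, and repeat along the chain variables for which $\Psi_{\lambda z}\prec0$ on $|\lambda|\le\kappa\gamma$. Let $J$ be the block of the adjacency matrix of the path that joins odd to even modules. Its singular values satisfy $s_k\le2\gamma$.

The singular value decomposition of $J$ gives orthogonal changes of coordinates among the odd and among the even modules. They split (3) into the forms $\Psi_{\kappa s_kz/2}$ and, for odd $N$, one form $q_1(x_1;\cdot,0)$. All are negative definite, so $\kappa_N=\lambda^*/\gamma$. Finally,
$$\lambda^*\le\kappa^\star(1)\le\kappa^\infty\le\inf_N\kappa_N=\lambda^*.\qquad∎$$

**Proof of Theorem 3.** In all examples, the two types coincide and have $D=I$ and $B_1=0$.

For $A=0$, (H3) holds. Take $S_k=R_k=I$, $T_j=\epsilon I$, a large multiple of $I$ for $P$, and zero for the other variables. Without the sector terms, $q(x;\xi,0)$ is negative definite in the blocks other than the $g_j$, because $y_0$, $\bar y_k$ and $\chi_k$ determine these blocks. Since $\mathcal S(y,g;I)\le-|g|^2/2+C|y|^2$, a small $\epsilon>0$ makes the whole form negative definite.

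(a) Let $A=\gamma e_2e_1^\top$ with $\gamma>0$ and $\hat G=e_1e_2^\top$, and write $\kappa^\star_\gamma$ for $\kappa^\star$. Substitute $y=\Lambda y'$, with $\Lambda=\operatorname{diag}(1,w)$ and $w>0$, in every block of $\xi$ and in $u$. This acts on the variables by a congruence that preserves $\mathcal X$. It replaces $(\gamma,F_f,F_b)$ by $(\gamma/w,wF_f,F_b/w)$.

Assumption (H3) holds for small $\gamma$ by continuity, and hence for all $\gamma$. With $w=\gamma$, (F3) gives $\kappa^\star_\gamma(1/\gamma)=\kappa_1^\star(1)>0$. There is thus a strength $k>0$, independent of $\gamma$, at which a $(1/\gamma)$-certificate exists.

By the margin in (4), this certificate remains valid when a small positive number is added to every entry of $\hat G$. The change establishes (H4) and preserves $\hat G-\hat G^\top$. For the new data, $\kappa^\infty\ge k$.

Now take zero delays and $g(y)=\ell y$, with $\ell\ne0$ in the sector. Solutions of a ring on which all modules agree satisfy
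$$\dot y=\begin{bmatrix}-1&\ell\kappa\\\ell(\gamma-\kappa)&-1\end{bmatrix}y.$$
At $\kappa=2/(\ell^2\gamma)$, the determinant equals $-1+4/(\ell\gamma)^2$, which is negative for large $\gamma$. The ring is then unstable and has no certificate. By (F2) and Theorem 2(a), $\kappa^\star(1)\le2/(\ell^2\gamma)$. A large $\gamma$ proves (a).

(b), (c) Let $d=4$ and $A=0$. Define the orthonormal vectors
$$n_1=\tfrac1{\sqrt2}(1,1,0,0)^\top,\quad n_2=\tfrac1{\sqrt2}(0,0,1,1)^\top,\quad n_3=\tfrac12(1,-1,1,-1)^\top$$
and the couplings
$$F_f=n_1n_1^\top+\eta\,n_3n_3^\top,\qquad F_b=n_2n_2^\top+\eta\,n_3n_3^\top.$$
We use $\eta=1/8$ for (b) and $\eta=0$ for (c). For $\eta=1/8$, no entry vanishes, so (H4) holds.

Let $q^{\rm s}$ be the form (2) of a single neuron with $D=1$ and $A=B_1=0$. We first show that an $r$-certificate at $\kappa>0$ yields admissible scalar variables $x'$ and $\epsilon'>0$ with
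$$q^{\rm s}(x';\xi,u)\le u^2/\kappa^2-v^2-\epsilon'|\xi|^2.\tag{18}$$

Pass to the $1$-certificate of (F3). If $r\ge1$, restrict all blocks to multiples of $n_1$. This replaces each $4\times4$ block $Q$ of the variables by the scalar $n_1^\top Qn_1$, and the resulting variables are admissible. The inputs become $kv_{i+1}$ with $k=\kappa r$. If $r<1$, use $n_2$ instead and reverse the numbering, which gives $k=\kappa/r$. In both cases, $k\ge\kappa$.

Add the restricted inequality to its shift by one module. With $x'$ the sum of the two sets of scalar variables, this gives
$$\sum_i\bigl[q^{\rm s}(x';\xi_i,kv_{i+1})+2\epsilon|\xi_i|^2\bigr]\le0.$$
Maximize $q^{\rm s}+\epsilon|\xi|^2$ as in (7) to obtain $-Hv^2+2Mvu+Gu^2$, with $H>0$ and $G\ge0$. The sequences $v_i=1$ and $v_i=(-1)^i$ on long intervals show that $H\ge2|M|k+Gk^2$.

The number $h=H-|M|k$ is therefore at least $H/2>0$ and at least $Gk^2+|M|k$. From $2Mvu\le|M|(kv^2+u^2/k)$ follows
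$$-Hv^2+2Mvu+Gu^2\le h\,(u^2/k^2-v^2).$$
Dividing $x'$ by $h$ proves (18).

Next, consider an open chain of $N\ge2$ modules, and let $B$ be its coupling matrix at unit strength. For $w>1$, let $W$ be block diagonal with the blocks
$$W_i=\operatorname{diag}(w^i,w^i,w^{N+1-i},w^{N+1-i}).$$
Give each neuron the variables $x'$, multiplied by the square of its entry in $W$. The module forms then split over the neurons. By (18), these variables are a certificate at every strength $\kappa'$ with $\kappa'\|WBW^{-1}\|\le\kappa$, where $\|\cdot\|$ is the spectral norm.

The subspaces $\mathbb R^N\otimes n_1$ and $\mathbb R^N\otimes n_2$ and the orthogonal complement of their sum are invariant under $B$ and $W$. On the first two, $WBW^{-1}$ is a shift divided by $w$. On the complement, $B$ has norm at most $2\eta$, and $W$ has the condition number $w^{N-1}$. Hence
$$\|WBW^{-1}\|\le\max\{1/w,\ 2\eta\,w^{N-1}\}.$$

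For $\eta=1/8$ and $w=2^{1/(N-1)}\le2$, the maximum is $1/w$. Thus $\kappa_N\ge w\kappa$, and the supremum over $\kappa$ and $r$ proves (b).

For $\eta=0$, every $w>1$ gives $\kappa_N\ge w\kappa$, so $\kappa_N=\infty$. Lemma 2 and (18) give $1/\kappa^2\ge\mu^2$, so $\kappa^\infty\le1/\mu$. This proves (c). ∎

## References

[1] Ö. F. İşcanlı. Length-independent stability and $L_2$-gain certificates for chains of delayed neural modules. arXiv:2610.25147, 2026.

[2] R. D'Andrea and G. E. Dullerud. Distributed control design for spatially interconnected systems. *IEEE Trans. Automat. Control*, 48, 2003.

[3] C. Langbort and R. D'Andrea. Distributed control of spatially reversible interconnected systems with boundary conditions. *SIAM J. Control Optim.*, 44, 2005.

[4] J. A. Fax and R. M. Murray. Information flow and cooperative control of vehicle formations. *IEEE Trans. Automat. Control*, 49, 2004.

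[5] P. Massioni and M. Verhaegen. Distributed control for identical dynamically coupled systems: a decomposition approach. *IEEE Trans. Automat. Control*, 54, 2009.

[6] J. Zhou, Y. Wang, and K. Yang. Neural vector Lyapunov–Razumikhin certificates for delayed interconnected systems. arXiv:2604.00774, 2026.

[7] J. C. Willems. Dissipative dynamical systems, Part I: General theory. *Arch. Rational Mech. Anal.*, 45, 1972.

[8] A. Jokić and I. Nakić. On structured Lyapunov functions and dissipativity in interconnected LTI systems. arXiv:1905.05854, 2019.

[9] P. Schmidt and F. Spitzer. The Toeplitz matrices of an arbitrary Laurent polynomial. *Math. Scand.*, 8, 1960.

[10] B. Sandstede and A. Scheel. Absolute and convective instabilities of waves on unbounded and large bounded domains. *Physica D*, 145, 2000.

[11] G. Faye, M. Holzer, A. Scheel, and L. Siemer. Invasion into remnant instability: a case study of front dynamics. arXiv:2009.02106, 2020.

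[12] R. T. Rockafellar. Convex algebra and duality in dynamic models of production. In *Mathematical Models in Economics*. North-Holland, 1974.

[13] J.-P. Aubin, H. Frankowska, and C. Olech. Controllability of convex processes. *SIAM J. Control Optim.*, 24, 1986.

[14] A. Leizarowitz. Eigenvalues of convex processes and convergence properties of differential inclusions. *Set-Valued Anal.*, 2, 1994.

[15] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
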